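# Sharp best-iterate exponents of the maximal-residual algorithm for common minimizers: 1 for two convex functions, 1/2 for three

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial algorithm of Zhao, Dong and Huang activates the resolvent with the largest residual. We determine its worst-case exponent when it is used to find a common minimizer of $s$ convex functions on a Hilbert space, with no split or equilibrium term. Progress is measured by the Moreau envelopes at the best or the averaged iterate. Relaxations are bounded away from $0$ and $2$, and the inertial displacements are summable. Without a constraint, the gap after $N$ steps is $N^{-1+o(1)}$ for $s=2$ and of exact order $N^{-1/2}$ for every $s\ge3$. The lower bound $N^{-1/2}$ already holds for two functions if the iterates are projected onto a plane. The bound for two functions follows from a multiscale estimate for the second smallest gap, valid for every $s$.

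**Keywords:** generalized split variational inclusion; maximal-residual rule; Moreau envelope; convergence rate; lower bound

**Mathematics Subject Classification:** 90C25, 47J25, 65K05

## 1. Introduction

Let $H$ be a real Hilbert space, fix $r>0$, and write $J_r^B=(I+rB)^{-1}$ for the resolvent of a maximal monotone mapping $B$.

Moudafi's split variational inclusion [3] asks for a zero of $B$ whose image under a linear operator is a zero of a second mapping $D$. For finite families $B_1,\dots,B_s$ and $D_1,\dots,D_t$, Chuasuk et al. [2] proposed to use only the member of each family with the largest residual. For the first family the rule is
$$i_n\in\operatorname*{argmax}_{1\le i\le s}\|x_n-J_r^{B_i}x_n\|. \tag{1.1}$$
Zhao, Dong and Huang [1] combined (1.1) with on-line inertia, a projection and an equilibrium step. They state a convergence theorem without a rate.

We ask which rates can be added to that theorem in the following basic case. Let $B_i=\partial\varphi_i$, and find
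$$x^*\in\bigcap_{i=1}^s\operatorname{argmin}\varphi_i. \tag{1.2}$$
The *gap* of the $i$th function is its normalized Moreau envelope
$$F_i(x)=\min_y\Big\{r\big(\varphi_i(y)-\min\varphi_i\big)+\tfrac12\|x-y\|^2\Big\}. \tag{1.3}$$
If $\varphi_i$ has a Lipschitz gradient, $F_i$ is comparable to $\varphi_i-\min\varphi_i$.

Several neighbouring cases are understood.

- For one function, the proximal point method has rate $O(1/N)$ [4].
- Alternating between two proximal mappings is an alternating minimization [7], a class of methods with $O(1/N)$ bounds [8].
- For indicator functions, (1.1) gives the remotest projections studied by Borodin and Kopecká [5, 6]. There the largest residual and the largest gap belong to the same set.
- The Gauss–Southwell rule [9] compares parts of the gradient of one objective, which decreases at each step.

For general $\varphi_i$, rule (1.1) may keep passing over the function with the largest gap, and a step on one function may raise the others. Square summability of the residuals gives the rate $O(N^{-1/2})$. We know of no better bound for this rule when $s\ge2$.

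We prove the following, under conditions (A1)–(A3) below.

1. For every $s\ge2$, the second smallest gap, averaged over $N$ steps, is at most a constant times $N^{-1}\exp\big(c\sqrt{\log N\log\log N}\big)$. For $s=2$ this improves the exponent from $1/2$ to the optimal value $1$.
2. The third smallest gap can stay of order $N^{-1/2}$ for $N$ steps in $\mathbb R^3$, whatever parameters are used.
3. A projection onto a plane has the same effect as a third function.

The proof of the first statement uses earlier iterates as comparison points, a device familiar from Shamir and Zhang [10]. It ends with a distribution inequality in the spirit of Burkholder and Gundy [11]. No convergence statement from [1] is used.

## 2. Preliminaries

**Lemma 2.1** ([12, Chapters 12 and 18]). *Let $\varphi_i$ be proper, lower semicontinuous and convex, with a minimizer. Then $F=F_i$ is convex, and $\nabla F=I-J_r^{B_i}$ is $1$-Lipschitz. The mapping $I-\mu\nabla F$ is nonexpansive for $0\le\mu\le2$. For all $x,y\in H$,*
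$$\tfrac12\|\nabla F(y)-\nabla F(x)\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\tfrac12\|y-x\|^2. \tag{2.1}$$

The next lemma is the discrete one-sided Hardy–Littlewood inequality.

**Lemma 2.2.** *Let $b_n\ge0$ be summable and $\mu>0$. At most $\mu^{-1}\sum_n b_n$ indices $m$ satisfy $\sum_{n=m}^{m+k-1}b_n>\mu k$ for some $k\ge1$.*

*Proof.* Take the first such index and an interval witnessing it. Then take the first such index after that interval, and continue. These disjoint intervals cover all such indices, and the mean of $b_n$ on each exceeds $\mu$. ∎

For $z\ge3$ put
$$\Lambda(z)=\exp\sqrt{\log z\,\log\log z}.$$
This function is increasing and satisfies $1<\log z\le\Lambda(z)=z^{o(1)}$.

## 3. Main results

We work under the following conditions.

**(A1)** The functions $\varphi_1,\dots,\varphi_s$, $s\ge2$, are proper, lower semicontinuous and convex, and have a common minimizer $x^*$.

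**(A2)** $a_n\in[0,1)$, and $\kappa_n:=(1-a_n)\delta_n/2$ lies in $[\kappa,2-\kappa]$ for a fixed $\kappa\in(0,1]$.

**(A3)** $0\le\alpha_n\le\theta<1$ and $\sum_n\alpha_n\|u_n-u_{n-1}\|\le E<\infty$.

The parameter conditions of [1] imply (A3), and they imply (A2) from some index on. Take $f=0$, $D_j=0$ and $C=H$ in [1, Algorithm 3.1]. Its self-adaptive step then equals $\delta_n/2$, and the method reads as follows.

**Algorithm 3.1.** Choose $u_0,u_1\in H$. For $n\ge1$:

**Step 1.** Set $x_n=u_n+\alpha_n(u_n-u_{n-1})$.

**Step 2.** Choose $i_n$ by (1.1), breaking ties arbitrarily, and set $g_n=\nabla F_{i_n}(x_n)$.

**Step 3.** Set $v_n=x_n-\frac{\delta_n}{2}g_n$ and $u_{n+1}=a_nu_n+(1-a_n)v_n$.

We omit the stopping test, so the sequence is infinite. It satisfies
$$x_{n+1}=x_n-\kappa_ng_n+\zeta_n,\qquad \zeta_n=(x_{n+1}-u_{n+1})-a_n(x_n-u_n), \tag{3.1}$$
and $\sum_n\|\zeta_n\|\le2E$. Fix $R>0$ with $R\ge\|x_1-x^*\|+\sum_n\|\zeta_n\|$, and write
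$$\rho_n=\|g_n\|=\max_i\|\nabla F_i(x_n)\|,\qquad e_n=F_{i_n}(x_n).$$

**Lemma 3.1.** *For all $i$, $n$ and $l\ge m$,*
$$\rho_n^2\le2e_n,\qquad F_i(x_n)\le R\rho_n,\qquad \sum_ne_n\le R^2/\kappa, \tag{3.2}$$
$$\|x_l-x_m\|\le2(l-m)\rho_m+\sum_{n=m}^{l-1}\|\zeta_n\|. \tag{3.3}$$

*Proof.* The mapping $T_n=I-\kappa_n\nabla F_{i_n}$ is nonexpansive and fixes $x^*$. Hence $\|x_{n+1}-x^*\|\le\|x_n-x^*\|+\|\zeta_n\|$, and $\|x_n-x^*\|\le R$ for all $n$.

Applying (2.1) to $x_n$ and $x^*$ in both orders gives $\rho_n^2\le2e_n$ and
$$\langle\nabla F_i(x_n),x_n-x^*\rangle\ge F_i(x_n)+\tfrac12\|\nabla F_i(x_n)\|^2 .$$
It follows that $F_i(x_n)\le R\rho_n$ and
$$\|T_nx_n-x^*\|^2-\|x_n-x^*\|^2\le-2\kappa_ne_n+\kappa_n(\kappa_n-1)\rho_n^2\le-2\kappa e_n.$$
Adding $\zeta_n$ raises the squared distance by at most $2R\|\zeta_n\|$. Summation completes (3.2).

Finally,
$$\|x_{n+1}-x_m\|\le\|T_nx_n-T_nx_m\|+\|T_nx_m-x_m\|+\|\zeta_n\|\le\|x_n-x_m\|+2\rho_m+\|\zeta_n\|,$$
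which gives (3.3). ∎

By (3.2) and the Cauchy–Schwarz inequality, for every $s$,
$$\frac1N\sum_{n=1}^N\max_iF_i(x_n)\le R^2\sqrt{\frac{2}{\kappa N}}. \tag{3.4}$$

Let $V_n$ be the second smallest of $F_1(x_n),\dots,F_s(x_n)$, counted with multiplicity. For $s=2$ it is the largest gap.

**Theorem 3.1.** *Assume (A1)–(A3). There is a constant $c$, depending only on $\kappa$, such that for all $z\ge3$,*
$$\#\{n\ge1: V_n\ge R^2/z\}\le z\,\Lambda(z)^c. \tag{3.5}$$

*Proof.* We use only (1.1), (2.1), the recursion (3.1) and Lemma 3.1. After dividing $x_n,\zeta_n,x^*$ by $R$ and replacing $F_i$ by $R^{-2}F_i(R\,\cdot)$, we may assume $R=1$. The letter $c$ denotes varying constants that depend only on $\kappa$.

Let $\nu(\lambda)=\#\{n:V_n\ge\lambda\}$. By (3.2), $\nu(\lambda)\le2/(\kappa\lambda^2)$. Put
$$K=\nu(1/z)/z\le2z/\kappa.$$
We must prove $K\le\Lambda(z)^c$. We may therefore assume $K\ge(c_0\log z)^8$, where $c_0=c_0(\kappa)\ge2$ will be fixed in Step 4. Set $\eta=K^{-1/4}\le1/4$.

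**Step 1. Choice of a level and of regular indices.**

Consider $\lambda_j=(1-\eta)^j/z$ for $0\le j\le J=\lfloor1/(2\eta)\rfloor$. These levels lie in $[1/(2z),1/z]$, so $1\le\nu(\lambda_j)\le8z^2/\kappa$. Hence some $j<J$ satisfies
$$\log\big(\nu(\lambda_{j+1})/\nu(\lambda_j)\big)\le c\,\eta\log z.$$
Fix this $j$ and put
$$\lambda=\lambda_j,\qquad \mathcal S=\{n:V_n\ge(1-\eta)\lambda\},\qquad S=|\mathcal S|\ge K/(2\lambda).$$

Call $m$ *regular* if $V_m\ge\lambda$ and
$$\sum_{n=m}^{m+k-1}(e_n+\|\zeta_n\|)\le\eta^2\lambda k\quad\text{for all }k\ge1. \tag{3.6}$$
By Lemma 2.2, (3.6) fails for at most $2/(\kappa\eta^2\lambda)\le4\eta^2S/\kappa$ indices. Together with the choice of $\lambda$, this gives
$$\#\{n\in\mathcal S:\ n\text{ is not regular}\}\le c\,\eta S\log z. \tag{3.7}$$

Let $m$ be regular. Then $e_m\le\eta^2\lambda$, so $F_i(x_m)\ge\lambda$ for every $i\ne i_m$. By (3.2), $\lambda^2\le\rho_m^2\le\lambda$. From (3.3), (3.6) and (2.1) we obtain, for all $l\ge m$ and all $i$,
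$$\|x_l-x_m\|\le3(l-m)\rho_m, \tag{3.8}$$
$$F_i(x_l)\ge F_i(x_m)-3(l-m)\rho_m^2+\tfrac12\|\nabla F_i(x_l)-\nabla F_i(x_m)\|^2. \tag{3.9}$$

Let $G_\tau$ be the set of regular $m$ with $\rho_m^2\le\tau$. For $p\in G_\tau$, (3.9) shows that
$$0\le l-p\le\frac{\eta\lambda}{3\tau}\quad\Longrightarrow\quad F_i(x_l)\ge(1-\eta)\lambda\ \text{ for all }i\ne i_p,\ \text{ and hence } l\in\mathcal S. \tag{3.10}$$

**Step 2. The active gap cannot rise much between two small residuals.**

Let $\tau\ge\lambda^2$ and $M\ge1$, and let $p<q$ be consecutive elements of $G_\tau$. Put
$$k=q-p,\qquad k'=|\mathcal S\cap[p,q)|,\qquad b=|(\mathcal S\cap(p,q))\setminus G_{M\tau}|.$$
We claim that
$$e_q-e_p+\frac\kappa4\rho_p^2\le c\,\tau\Big(\sqrt{(k'-1)b}+\eta\sqrt M\,k'\Big). \tag{3.11}$$

*Case 1: $6k\tau>\eta\lambda$.* By (3.10), $k'\ge\eta\lambda/(6\tau)$. The left side of (3.11) is at most $e_q\le\eta^2\lambda\le6\eta\tau k'$.

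In the two remaining cases $6k\tau\le\eta\lambda$. Label the functions so that $i_p=1$. By (3.10), $F_i(x_l)\ge\lambda/2$ whenever $i\ne1$ and $p\le l\le p+2k$. Therefore $k'=k$ and $i_q=1$. Moreover, each step in this range with $i_l\ne1$ has $e_l\ge\lambda/2$. So (3.6) implies:

(∗) In any interval contained in $[p,p+2k]$ that starts at $p$ or at $q$, the proportion of indices with $i_l\ne1$ is at most $2\eta^2$.

*Case 2: $6k\tau\le\eta\lambda$ and $2\eta^2k<1$.* By (∗), $i_l=1$ throughout $[p,q)$. For these $l$, the upper bound in (2.1) gives
$$F_1(x_{l+1})-F_1(x_l)\le-\frac\kappa2\rho_l^2+\rho_l\|\zeta_l\|+\frac12\|\zeta_l\|^2\le-\frac\kappa4\rho_l^2+\frac2\kappa\|\zeta_l\|^2.$$
Also $\sum_{l=p}^{q-1}\|\zeta_l\|^2\le(\eta^2\lambda k)^2\le\eta^2k\tau$. Summing over $l$ proves (3.11).

*Case 3: $6k\tau\le\eta\lambda$ and $2\eta^2k\ge1$.* Now $k\ge2$ and $\rho_p^2\le2\eta^2k\tau$. It thus suffices to bound $h=F_1(x_q)-F_1(x_p)$, which we may assume positive.

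By convexity and (3.8), $h\le\rho_q\|x_q-x_p\|\le3k\tau$. Put $w=\lfloor h/(6\tau)\rfloor\le k/2$, so that $q+w+1\le p+2k$.

Choose $m\in G_{M\tau}\cap[p,q)$ for which $F_1(x_m)$ is smallest, and put $y=x_m$. Then $F_1(y)\le F_1(x_p)$. By (3.8) at $p$,
$$\|x_l-y\|\le9k\sqrt\tau\qquad(p\le l\le p+2k).$$
Define $\Delta_l=\|T_lx_l-y\|^2-\|x_l-y\|^2$. We have
$$\|x_{l+1}-y\|^2\le\|T_lx_l-y\|^2+2\|\zeta_l\|\,\|x_{l+1}-y\|.$$
Summing from $l=m$, and using (3.6) at $p$ together with $\lambda\le\sqrt\tau$, gives
$$0\le\sum_{l=m}^{q+w}\Delta_l+36\eta^2k^2\tau. \tag{3.12}$$

If $i_l\ne1$, nonexpansiveness gives $\|T_lx_l-y\|\le\|x_l-y\|+2\sqrt{M\tau}$, whence $\Delta_l\le40Mk\tau$. By (∗) there are at most $4\eta^2k$ such terms.

If $i_l=1$, take any $v\in G_{M\tau}$ with $v\le l$, and put
$$X=F_1(x_v)-F_1(y)-3(l-v)\rho_v^2.$$
Apply (2.1) to $x_l$ and $y$, and then (3.9) at $v$. This yields
$$\begin{aligned}\langle g_l,x_l-y\rangle&\ge X+\tfrac12\|g_l-\nabla F_1(y)\|^2+\tfrac12\|g_l-\nabla F_1(x_v)\|^2\\&\ge X+\rho_l^2-2\rho_l\sqrt{M\tau}.\end{aligned}$$
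Consequently,
$$\Delta_l\le-2\kappa_lX+\kappa_l\big(4\rho_l\sqrt{M\tau}-(2-\kappa_l)\rho_l^2\big)\le-2\kappa_lX+\frac{8M\tau}{\kappa}.$$
We choose $v$ according to the position of $l$.

- For $l\in[m,q)\cap G_{M\tau}$, take $v=l$. Then $X\ge0$ by the choice of $y$.
- For the other $l\in[m,q)$, take $v=p$. Then $X\ge-3k\tau$. There are at most $b$ such indices.
- For $q\le l\le q+w$, take $v=q$. Then $X\ge h-3w\tau\ge h/2$. By (∗), at least $(w+1)/2\ge h/(12\tau)$ of these indices have $i_l=1$.

Substituting these bounds into (3.12), we find
$$\frac{\kappa h^2}{12\tau}\le12bk\tau+\frac{16Mk\tau}{\kappa}+160M\eta^2k^2\tau+36\eta^2k^2\tau.$$
Since $1\le2\eta^2k$, this gives $h^2\le c\tau^2(bk+M\eta^2k^2)$. As $k\le2(k-1)$, the claim (3.11) follows.

**Step 3. A distribution inequality for the residuals.**

Put $\beta(\tau)=1-|G_\tau|/S$, a nonincreasing function of $\tau$. Sum (3.11) over all consecutive pairs in $G_\tau$. In this sum,
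$$\sum(k'-1)\le\beta(\tau)S,\qquad\sum b\le\beta(M\tau)S,\qquad\sum k'\le S.$$
The terms $e_q-e_p$ telescope. The last element $m$ of $G_\tau$ satisfies $\frac\kappa4\rho_m^2\le e_m$. The first satisfies $e_m\le\eta^2\lambda\le\eta^2\tau S$, because $\tau S\ge K\lambda/2$. By the Cauchy–Schwarz inequality,
$$\sum_{m\in G_\tau}\rho_m^2\le c\,\tau S\Big(\sqrt{\beta(\tau)\beta(M\tau)}+\eta\sqrt M\Big).$$
Each element of $G_\tau\setminus G_{\tau/2}$ contributes at least $\tau/2$ to the left side. Hence there is $c_1=c_1(\kappa)\ge1$ such that
$$\beta(\tau/2)-\beta(\tau)\le c_1\Big(\sqrt{\beta(\tau)\beta(M\tau)}+\eta\sqrt M\Big)\qquad(\tau\ge\lambda^2,\ M\ge1). \tag{3.13}$$

**Step 4. Iteration over the scales.**

Put
$$L=\lfloor\log_2(1/\eta)\rfloor,\qquad M=2^L,\qquad Q=4c_1L,\qquad\beta_j=\beta(M^j\lambda^2/2).$$
Then $\beta_0=1$ and $\eta\sqrt M\le\sqrt\eta$. Add (3.13) over the $L$ values $\tau=2^dM^j\lambda^2/2$, $1\le d\le L$. This gives
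$$\beta_j-\beta_{j+1}\le\frac Q4\Big(\sqrt{\beta_j\beta_{j+1}}+\sqrt\eta\Big).$$
If $\beta_j\ge Q\sqrt\eta$, it follows that $\frac34\beta_j\le\frac Q2\sqrt{\beta_j\beta_{j+1}}$. Thus
$$\beta_j\ge Q\sqrt\eta\quad\Longrightarrow\quad\beta_{j+1}\ge Q^{-2}\beta_j. \tag{3.14}$$

Let $j_*=\lceil\log_2(4z)/L\rceil$. Then $M^{j_*}\lambda^2/2\ge\lambda$, so every regular index belongs to the corresponding set $G_\tau$. By (3.7),
$$\beta_{j_*}\le c\,\eta\log z\le(c/c_0)\sqrt\eta.$$
This constant $c$ does not depend on $c_0$. Fix $c_0>c$, so that $\beta_{j_*}<Q\sqrt\eta$.

Apply (3.14) up to the first $j$ with $\beta_j<Q\sqrt\eta$. We obtain $Q^{-2j_*}\le Q\sqrt\eta$, that is,
$$K^{1/8}\le Q^{2j_*+1}.$$
Now $\frac18\log_2K\le L\le c\log z$. Hence $2j_*+1\le c\log z/\log K$ and $\log Q\le c\log\log z$. We conclude that $(\log K)^2\le c\log z\log\log z$, which proves (3.5). ∎

**Corollary 3.1.** *Assume (A1)–(A3). There is $c=c(\kappa)$ such that for all $N\ge3$,*
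$$\frac1N\sum_{n=1}^NV_n\le\frac{R^2\Lambda(N)^c}{N}.$$
*If $s=2$, the same bound holds for $\min_{n\le N}\max_iF_i(x_n)$ and for $\max_iF_i(\bar x_N)$, where $\bar x_N=\frac1N\sum_{n=1}^Nx_n$.*

*Proof.* Take $R=1$, so that $V_n\le1/2$ by (2.1). Integrate $\#\{n\le N:V_n\ge\lambda\}$ over $0<\lambda\le1/2$. Use the bound $N$ for $\lambda\le1/N$ and (3.5) elsewhere. This gives
$$\sum_{n\le N}V_n\le1+(1+\log N)\Lambda(N)^c.$$
Now enlarge $c$. The statement about $\bar x_N$ follows from convexity. ∎

We turn to the lower bounds. Each example depends on $N,\kappa,\theta,E$, but works for all parameter sequences that satisfy (A2) and (A3).

**Theorem 3.2.** *Fix $N\ge1$, and put*
$$R=\sqrt2+2E,\qquad\gamma=\frac{1-\theta}{8R}\sqrt{\frac{\kappa}{2N}}.$$
*There are problems satisfying (A1), with $u_0=u_1$ and $\|u_1-x^*\|\le\sqrt2$, for which the following hold on every run and at every $x\in\operatorname{conv}\{x_1,\dots,x_N\}$.*

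*(i) For any $s\ge3$ and $H=\mathbb R^3$: $F_3(x)=\dots=F_s(x)=\gamma/8$.*

*(ii) For $s=2$ and $H=\mathbb R^3$, with $v_n$ projected as in [1] onto a plane $C$ containing $x^*$: $F_2(x)=\gamma/8$.*

*(iii) For $s=2$ and $H=\mathbb R$: $F_1(x)=F_2(x)\ge(1-\theta)/(96N)$.*

*Proof.* Superscripts denote coordinates, and $x^*=0$ in all three examples. For $0<\omega<1$, the function $\frac\omega2\xi^2$ is the gap of $\frac{\omega}{2r(1-\omega)}\xi^2$. For a unit vector $w$, the function $\frac12\langle w,x\rangle^2$ is the gap of the indicator of $w^\perp$.

The increments $d_n=u_n-u_{n-1}$ satisfy $d_1=0$ and $d_{n+1}=(1-a_n)\alpha_nd_n-\kappa_ng_n$. Also $x_n-u_1=\sum_{l\le n}d_l+\alpha_nd_n$. Therefore, in each coordinate $j$,
$$|x_n^j-u_1^j|\le\frac4{1-\theta}\sum_{l<n}|g_l^j|. \tag{3.15}$$

**Example 3.1 (three functions).** Let $w_\pm=(\gamma,\pm\sqrt{1-\gamma^2},0)$ and $u_0=u_1=(1,0,1)$. Take
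$$F_1(x)=\tfrac12\langle w_+,x\rangle^2,\qquad F_2(x)=\tfrac12\langle w_-,x\rangle^2,\qquad F_i(x)=\tfrac\gamma8(x^3)^2\quad(i\ge3).$$
Let $n\le N$, and suppose that $i_l\in\{1,2\}$ for all $l<n$. Then $x_n^3=1$, and $|g_l^1|=\gamma\rho_l$ for $l<n$. By (3.15) and (3.2),
$$|x_n^1-1|\le\frac{4\gamma}{1-\theta}\,R\sqrt{\frac{2N}{\kappa}}=\frac12.$$
Hence
$$\max_\pm|\langle w_\pm,x_n\rangle|\ge\gamma/2>\gamma/4=\|\nabla F_3(x_n)\|,$$
and again $i_n\in\{1,2\}$. By induction $x_n^3=1$ for all $n\le N$, which proves (i).

**Example 3.2 (two functions and a plane).** Keep $u_0$, $u_1$ and $F_1$. Take $F_2(x)=\frac\gamma8(x^3)^2$ and $C=\{x:x^2=0\}$. The iterates stay in $C$, and (3.15) remains valid for $j=1,3$.

Let $n\le N$, and suppose that $i_l=1$ and $|x_l^1-1|\le1/2$ for all $l<n$. Then $x_n^3=1$ and $|g_l^1|\le\frac32\gamma^2$. So
$$|x_n^1-1|\le6\gamma^2N/(1-\theta)\le1/2.$$
The two residuals at $x_n$ are $\gamma x_n^1\ge\gamma/2$ and $\gamma/4$, so $i_n=1$. This proves (ii).

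**Example 3.3 (two functions).** Take $F_1(x)=F_2(x)=\frac\omega2x^2$ with $\omega=(1-\theta)/(12N)$, and $u_0=u_1=1$. By (3.15) and induction, $|x_n-1|\le6\omega N/(1-\theta)=1/2$ for $n\le N$. This proves (iii). ∎

Combining (3.4), Corollary 3.1 and Theorem 3.2 gives the sharp exponents.

**Corollary 3.2.** *Fix $\kappa,\theta,E$. Let $W_s(N)$ be the supremum of $\min_{n\le N}\max_iF_i(x_n)$ over all problems and runs of Algorithm 3.1 that satisfy (A1)–(A3), with $u_0=u_1$ and $\|u_1-x^*\|\le\sqrt2$. Then*
$$W_2(N)=N^{-1+o(1)},\qquad W_s(N)=\Theta(N^{-1/2})\quad(s\ge3).$$
*The same holds with $\max_iF_i(\bar x_N)$ in place of the best iterate.*

**Remark 3.1.** (i) The estimate $\sum_ne_n\le R^2/\kappa$ does not use the selection rule. Selecting the largest gap would therefore give the rate $R^2/(\kappa N)$ for every $s$. The loss in Example 3.1 is caused by rule (1.1).

(ii) Example 3.1 also shows that Theorem 3.1 fails for the third smallest gap.

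## 4. Conclusions

On unconstrained common minimization problems satisfying (A1)–(A3), the maximal-residual rule reduces the two smallest gaps at the average rate $N^{-1+o(1)}$, while the third smallest may remain of order $N^{-1/2}$. For the algorithm of [1], no choice of relaxation or on-line inertia within these conditions improves the worst-case exponent $1/2$ once a third function or a constraint is present.

We have not determined whether the factor $\Lambda(N)^c$ can be removed. Our upper bounds do not cover the last iterate or nontrivial split and equilibrium terms.
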